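# Adversarial Regularization Attains the Optimal Iteration Complexity in the Near Optimal Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a discriminator to a supervised loss often shortens training. Rout (2020) explained this through an iteration bound that assumes a discriminator aligned with the supervised gradient. Under its hypotheses, that bound gains at most a factor of two. We prove an unbounded gain for a discriminator that is trained by one gradient step per generator step, with no assumption on the direction or size of its feedback. For a convex smooth loss and a smooth nonlinear generator, let $N$ be the normalized inverse accuracy, and let $\omega\le1$ measure the nonlinearity of the problem near an optimum. The earlier bound is of order $N^2$. We show that sole supervision with the best constant step size needs $\Theta(N+\omega^2N^2)$ iterations, whereas adversarial regularization needs $O(\sqrt N+\omega^3N^2)$. A matching lower bound holds for every deterministic method based on forward and backward passes, and hence for every deterministically trained discriminator.

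## 1 Introduction

We ask how much a discriminator can accelerate supervised learning. Objectives that combine a reconstruction loss with an adversarial term are standard in image translation and super resolution (Isola et al. 2017; Ledig et al. 2017). Rout (2020) reports that such objectives also converge in fewer epochs, and attributes the effect to the region near an optimum.

Theorem 3 of that paper bounds the number of iterations needed to reach $\|\nabla l\|\le\epsilon$ on an $(L_0,L_1)$-smooth risk $l$ by

$$
O\!\left(\frac{(l(\theta_0)-l^*)(L_0+L_1L^2\beta\epsilon)}{\epsilon^2+2\epsilon\zeta-L^2\delta^2}\right).\tag{1}
$$

Here the generator is $L$-Lipschitz, the loss is $\beta$-smooth, and the adversarial gradient has norm between $\zeta$ and $L\delta\le\sqrt{2\epsilon\zeta}$. These conditions place the denominator in $[\epsilon^2,2\epsilon^2]$. The proof also takes the adversarial and supervised gradients to be parallel. It therefore remains to decide whether a trained discriminator changes the order of the complexity, and what the best order is.

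We answer both questions. Suppose that the Jacobian of the generator is $M$-Lipschitz, and that training starts within distance $R$ of a minimizer whose risk is at most $\beta s^2/2$. Put

$$
N=\frac{\beta L^2R}{\epsilon},\qquad \omega=\frac{\sqrt{M^2R^2+Ms}}{L}.\tag{2}
$$

By the *near optimal region* we mean the regime $\omega\le1$. If the generator can fit the data, we may take $s=0$, and then $\omega=MR/L$ tends to zero with $R$.

| Method | Iterations | Source |
|---|---|---|
| Aligned discriminator | order $N^2$ | Rout (2020) |
| Accelerated proximal and Levenberg–Marquardt methods, $s=0$ | leading term $\sqrt\omega\,N^2$, up to a logarithm | Section 2 |
| Sole supervision, best constant step | $\Theta(N+\omega^2N^2)$ | Theorem 2 |
| **Trained discriminator** | $O(\sqrt N+\omega^3N^2)$ | Theorem 3 |
| Any deterministic method | $\Omega(\sqrt N+\omega^3N^2)$ | Theorem 4 |

Theorems 2–4 use a convex loss and a Lipschitz Jacobian in place of $(L_0,L_1)$-smoothness. The risk may be nonconvex, and no rank or growth condition is imposed. As a warm-up, Theorem 1 also strengthens (1) in its original setting.

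## 2 Related Works

**Adversarial Regularization.** The closest work is Rout (2019, 2020). Cao et al. (2026) study adversarial training of physics-informed networks through tangent kernel dynamics. Our discriminator is linear in the output, like the projection discriminator of Miyato and Koyama (2018). Its penalty is the zero-centered variant (Mescheder et al. 2018) of the gradient penalty of Gulrajani et al. (2017).

**Accelerated Gradients.** Write $\Delta=l(\theta_0)-l^*$. Under $(L_0,L_1)$-smoothness, clipping achieves $O(\Delta L_0/\epsilon^2+\Delta L_1/\epsilon)$ (see Vankov et al. 2024), and Liang and Luo (2026) give a lower bound of this order.

For an $H$-smooth function with curvature at least $-\rho$, Lan et al. (2023) obtain the leading term $\sqrt{H\rho}\,\Delta/\epsilon^2$. For a convex loss composed with a smooth map, Marumo et al. (2022) obtain this term up to a logarithm, with $H=\beta L^2$ and $\rho=M\sqrt{\beta l(\theta_0)}$, building on Drusvyatskiy and Paquette (2019). On our class these guarantees are at least of order $\omega N^2$, and of order $\sqrt\omega N^2$ when $s=0$. Bounds of the type in Ghadimi and Lan (2016) have leading term at least $\omega^2N^2$, and require a bounded domain. Yudin and Gasnikov (2026) prove matching bounds for Gauss–Newton methods under a row-span oracle, whereas we count single vector–Jacobian products. To our knowledge, the rate $\sqrt N+\omega^3N^2$ was not known for any method.

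We borrow several ideas. Our first stage uses the coefficients of Nesterov's (1983) method. The later stages are inspired by OGM-G (Kim and Fessler 2021) and its variants (Lee et al. 2021; Zhou et al. 2022). Concatenating the two kinds of stage was proposed for convex problems by Nesterov et al. (2021). Our general lower bound embeds the hard functions of Carmon et al. (2021) into a generator.

**Minimax Optimization.** Acceleration of convex minimization can be derived from primal–dual games (Lan and Zhou 2018; Wang and Abernethy 2018). For a linear generator, our dynamics also reduce to a momentum method. For a nonlinear generator they differ, because the memory is stored in output space and is pulled back through a changing Jacobian. Controlling this change is the main work in the upper bound.

## 3 Preliminaries

**Notations.** The data are $(x_i,y_i)_{i=1}^m$, the generator is $f(\theta;x)\in\mathbb R^{d_y}$, and the loss is $\ell(p;y)$. Tuples of outputs carry the inner product $\langle u,v\rangle=\frac1m\sum_i\langle u_i,v_i\rangle$, which is also used for their gradients and for adjoints. Define

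$$
F(\theta)=(f(\theta;x_i))_i,\qquad l(\theta)=\frac1m\sum_i\ell(f(\theta;x_i);y_i),\qquad e(\theta)=(\nabla_p\ell(f(\theta;x_i);y_i))_i .
$$

Let $J$ be the Jacobian of $F$, so that $\nabla l=J^\top e$. We write $J_k,e_k,G_k$ for $J,e,\nabla l$ at $\theta_k$. Finally, $l^*=\inf l$ and $\mathcal T_\epsilon=\inf\{k:\|G_k\|\le\epsilon\}$. All constants in $O,\Omega,\Theta$ are absolute.

**Problem Setup.** Sole supervision is the iteration $\theta_{k+1}=\theta_k-hG_k$ with a constant $h>0$, as in Theorem 2 of Rout (2020).

The discriminator is $g(\psi;x_i,p)=\langle\psi_i,p\rangle$. It compares $p_i=f(\theta;x_i)$ with the target $\hat y_i=p_i-\beta^{-1}\nabla_p\ell(p_i;y_i)$. For the squared loss, $\hat y_i$ is exactly the label $y_i$. The cost of the discriminator is

$$
\frac1m\sum_i\Big[g(\psi;x_i,p_i)-g(\psi;x_i,\hat y_i)+\lambda\|\nabla_pg(\psi;x_i,\cdot)\|^2\Big]=\frac{\langle\psi,e(\theta)\rangle}{\beta}+\lambda\|\psi\|^2 .
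$$

The cost of the generator is the augmented objective $l(\theta)-\frac1m\sum_i g(\psi;x_i,f(\theta;x_i))$.

In iteration $k$, the discriminator takes one gradient step of size $\eta_k$ with penalty weight $\lambda_k$. The generator then takes one gradient step of constant size $h$. With $u=-\psi$, $a_k=1-2\eta_k\lambda_k$ and $b_k=\eta_k/\beta$, this reads

$$
u_k=a_ku_{k-1}+b_ke_k,\qquad \theta_{k+1}=\theta_k-hJ_k^\top(e_k+u_k).\tag{3}
$$

An iteration costs one forward pass and one backward pass, as in sole supervision.

## 4 Theoretical Analysis

We first examine what aligned feedback can achieve. We then determine the complexity of sole supervision and of (3), and prove that the latter is optimal.

### 4.1 Warm-Up: What Aligned Feedback Can Achieve

**Theorem 1.** *Let $l\in C^2$ satisfy $\|\nabla^2l\|\le L_0+L_1\|\nabla l\|$ and $\Delta<\infty$. Let $0\le\zeta\le Z$ and $\chi=(\epsilon+Z)/(\epsilon+\zeta)$. Consider $\theta_{k+1}=\theta_k-h(G_k+\phi_k)$ with*

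$$
h^{-1}=4\big[(L_0+L_1\epsilon)\chi(\epsilon+Z)/\epsilon+L_1\Gamma\big].
$$

*Suppose that $\|G_k\|\le\Gamma$, $\|\phi_k\|\le Z$ and $\langle\phi_k,G_k\rangle\ge\zeta\|G_k\|$ for $k<\mathcal T_\epsilon$. Then*

$$
\mathcal T_\epsilon\le8\Delta\left[\frac{\chi^2(L_0+L_1\epsilon)}{\epsilon^2}+\frac{L_1\Gamma}{\epsilon^2+\epsilon\zeta}\right].
$$

*Proof.* Lemma 2.5 of Vankov et al. (2024) implies that, whenever $L_1\|d\|\le1$,

$$
l(\theta+d)\le l(\theta)+\langle\nabla l(\theta),d\rangle+(L_0+L_1\|\nabla l(\theta)\|)\|d\|^2 .
$$

Let $G=\|G_k\|\in(\epsilon,\Gamma]$. Then $hL_1(G+Z)\le1$, and

$$
\frac{(L_0+L_1G)(G+Z)^2}{G(G+\zeta)}\le\frac{L_0\chi(\epsilon+Z)}{\epsilon}+2L_1\Gamma+2L_1\chi(\epsilon+Z)\le\frac1{2h}.
$$

Each step therefore lowers $l$ by at least $hG(G+\zeta)/2\ge h\epsilon(\epsilon+\zeta)/2$. Summing proves the claim. $\square$

The proof of (1) uses $Z=L\delta$ and $\Gamma=L^2\beta\epsilon$. Its hypothesis forces $Z\le2\epsilon$, so $\chi\le3$, and Theorem 1 contains (1).

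Theorem 1 also allows strong feedback. If $\zeta\ge\Gamma$ and $Z=O(\zeta)$, it gives the rate of clipping. However, the term $\Delta L_0/\epsilon^2$ is unaffected. To reduce that term we use the structure of the risk.

**Assumption 1.** *For all $\theta,\theta'$, we have $\|J(\theta)\|\le L$ and $\|J(\theta)-J(\theta')\|\le M\|\theta-\theta'\|$.*

**Assumption 2.** *Each $\ell(\cdot;y_i)$ is nonnegative, convex and $\beta$-smooth.*

**Lemma 1.** *Under Assumptions 1 and 2, $e$ is $\beta L$-Lipschitz and $\|e\|^2\le2\beta l$. Moreover, for all $\theta,z$,*

$$
0\le l(z)-l(\theta)-\langle e(\theta),F(z)-F(\theta)\rangle\le\tfrac{\beta L^2}2\|z-\theta\|^2,\tag{4}
$$

$$
-\tfrac{M\|e(\theta)\|}2\|z-\theta\|^2\le l(z)-l(\theta)-\langle\nabla l(\theta),z-\theta\rangle\le\tfrac{\beta L^2+M\|e(\theta)\|}2\|z-\theta\|^2.\tag{5}
$$

*Proof.* The mean loss is a nonnegative, convex, $\beta$-smooth function of $F$, and $F$ is $L$-Lipschitz. This gives the first two claims and (4). For (5), use $\|F(z)-F(\theta)-J(\theta)(z-\theta)\|\le\frac M2\|z-\theta\|^2$. $\square$

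### 4.2 Main Results: Iteration Complexity

**Assumption 3.** *The risk has a global minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le R$ and $l(\theta^*)\le\beta s^2/2$.*

Let $\mathscr L$ be the class of problems, in all dimensions, that satisfy Assumptions 1–3. In Theorems 2–4, the quantities in (2) satisfy $N\ge16$ and $\omega\le1$.

**Theorem 2.** *For sole supervision, $\inf_{h>0}\sup_{\mathscr L}\mathcal T_\epsilon=\Theta(N+\omega^2N^2)$.*

*Proof.* See Appendix A.1.

We train the discriminator in stages. A *stage of length $K$* starts from $u_{-1}=0$ and runs (3) for $k=0,\dots,K-1$, except that the discriminator is reset to zero just before the last generator step. There are two kinds:

- A *growth stage* uses $a_k=b_k=\dfrac{k}{k+3}$.
- A *decay stage* uses $a_k=\dfrac{(n-1)(n-5)}{(n+1)(n-4)}$ and $b_k=\dfrac{n-5}{n+1}$, where $n=n_k=K+5-k$.

The gradient penalty weakens during a growth stage and strengthens during a decay stage.

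**Lemma 2.** *Let Assumptions 1–3 hold, and let $h=1/(4\beta L^2)$, $K\ge4$ and $50\omega K\le1$. A growth stage satisfies*

$$
l(\theta_K)-l^*\le\frac{32\beta L^2R^2}{(K+1)^2}.
$$

*Proof.* See Appendix A.2.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $h=1/(4\beta L^2)$ and $K\ge1$. A decay stage started at any $\theta_0$ with $2M\sqrt{\beta l(\theta_0)}\,(K+5)^2\le\beta L^2$ satisfies*

$$
l(\theta_K)\le l(\theta_0)-\frac{(K+5)^2}{200^2\beta L^2}\|G_{K-1}\|^2 .
$$

*Proof.* See Appendix A.3.

Thus $K$ iterations of (3) give the decrease that the usual descent bound assigns to order $K^2$ supervised steps. A lower risk permits a longer stage, which is why the gain grows near an optimum.

**Theorem 3.** *Increase $L$, by a factor of at most $200$, so that $\omega\le1/200$. Set*

$$
h=\frac1{4\beta L^2},\qquad K=\max\Big\{4,\Big\lfloor\min\Big\{\sqrt N,\frac1{50\omega}\Big\}\Big\rfloor\Big\}.
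$$

*Run one growth stage followed by repeated decay stages, all of length $K$. For every problem in $\mathscr L$, in terms of the original parameters,*

$$
\mathcal T_\epsilon=O\big(\sqrt N+\omega^3N^2\big)=O\!\left(L\sqrt{\frac{\beta R}{\epsilon}}+\frac{\beta^2LR^2\,(M^2R^2+Ms)^{3/2}}{\epsilon^2}\right).
$$

*Proof.* See Appendix A.4.

By Theorem 2, the worst-case speed-up over sole supervision is of order $\min\{\sqrt N,1/\omega\}$. In the range $N\le\omega^{-2}$, the dependence on accuracy is $\epsilon^{-1/2}$, compared with $\epsilon^{-1}$ for sole supervision and $\epsilon^{-2}$ in (1).

Rout (2020) works in a shrinking neighborhood of a parameter that minimizes every sample loss. In that limit our condition on the Jacobian follows from twice continuous differentiability.

**Corollary 1.** *Let Assumption 2 hold, let $l(\theta^*)=0$, and let $F$ be $C^2$ near $\theta^*$ with $\|J(\theta^*)\|<L$. Fix $N\ge16$, and use the schedule of Theorem 3 with $h=1/(4\beta L^2)$ and $K=\lfloor\sqrt N\rfloor$. For all sufficiently small $R$, and all $\theta_0$ within distance $R$ of $\theta^*$, accuracy $\epsilon=\beta L^2R/N$ is reached in $O(\sqrt N)$ iterations.*

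The same discriminator also has a guarantee from an arbitrary initialization.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Put $\rho=M\sqrt{\beta l(\theta_0)}$ and $H=\max\{\beta L^2,72\rho\}$. Repeated decay stages with $h=1/(4H)$ and a suitable fixed length give*

$$
\mathcal T_\epsilon=O\big(1+\sqrt{H\Delta}/\epsilon+\sqrt{H\rho}\,\Delta/\epsilon^2\big).
$$

*Proof.* Both corollaries are proved in Appendix A.5.

**Remark (unconditional discriminators).** Consider the squared loss with $s=0$, and suppose that the labels are at mutual distance at least $\tau>48\sqrt m\,LR$, with $L$ as in Theorem 3. Let $\pi$ be a smooth cutoff that equals $1$ on the ball of radius $\tau/4$ and vanishes outside the ball of radius $\tau/2$. The proofs of Lemmas 2 and 3 give $\|e_k\|\le12LR$, so every output stays within $\tau/4$ of its label. Hence $g(\psi;p)=\sum_i\pi(p-y_i)\langle\psi_i,p-y_i\rangle$, penalized on the segments joining outputs to their labels, also generates (3). This discriminator never sees the input.

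### 4.3 Main Results: Optimality

A *deterministic training method* acts as follows in iteration $k$. It observes $F(\theta_k)$, chooses an output-space vector $v_k$, observes $J_k^\top v_k$, and chooses $\theta_{k+1}$. Its choices may be arbitrary functions of the data, the loss, the class parameters and all earlier observations.

This model includes every discriminator architecture, trained deterministically for any number of steps at no cost. It also includes full-batch momentum, clipping and adaptive methods.

**Theorem 4.** *For every deterministic training method, there is a problem in $\mathscr L$, with one sample and a squared loss, on which $\mathcal T_\epsilon=\Omega(\sqrt N+\omega^3N^2)$.*

*Proof.* See Appendix A.6.

Theorem 3 is therefore optimal up to an absolute constant, jointly in $L,\beta,M,R,s$ and $\epsilon$.

## 5 Discussion

We determined the iteration complexity of adversarial regularization in the near optimal region. A linear discriminator with one update per iteration attains it. The gain comes from the discriminator's memory of past errors, and the gradient penalty controls the length of that memory.

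The separation is from constant-step gradient descent. Theorem 4 shows that other supervised optimizers cannot beat our rate, although they may match it. Our schedule uses the problem constants, and our penalty is centered at zero, whereas that of Rout (2020) is centered at one. We do not treat ReLU generators, stochastic gradients or lower bounds for randomized methods.

## 6 Broader Impact

This study is theoretical and contains no experiments. Its results may help in choosing gradient penalty schedules.

## Appendix A: Technical Proofs

**Normalization.** Replace $F(\theta)$ by $F(R\theta)/(LR)$, and $\ell(p;y)$ by $\ell(LRp;y)/(\beta L^2R^2)$. This preserves $N$, $\omega$ and the form of (3), and it multiplies $h$ by $\beta L^2$. In A.1–A.4 we may thus assume

$$
L=\beta=R=1,\qquad \epsilon=1/N,\qquad \omega^2=M^2+Ms .
$$

For Lemma 3, any $R>0$ can be used in this rescaling. Under Assumption 3, inequality (5) at $\theta^*$ gives $l(\theta_0)-l^*\le(1+Ms)/2\le1$.

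**Auxiliary sequences.** Within a stage, $h=1/4$. Put

$$
\bar\theta_0=\theta_0,\quad\bar\theta_{k+1}=\theta_k-hG_k,\qquad d_0=0,\quad d_{k+1}=-hJ_k^\top u_k .
$$

Then $\theta_k=\bar\theta_k+d_k$ for $k<K$, and the stage ends at $\theta_K=\bar\theta_K$. In the proofs, $u_{K-1}$ and $d_K$ denote the values computed without the final reset. For $0\le k<K$, (3) gives

$$
d_{k+1}=a_k(d_k+w_k)-hb_kG_k,\qquad w_k=-h(J_k-J_{k-1})^\top u_{k-1},\tag{6}
$$

with $w_0=0$. For $1\le k<K$,

$$
\theta_k-\theta_{k-1}=d_k-hG_{k-1},\qquad\|w_k\|\le hM\|u_{k-1}\|\,\|d_k-hG_{k-1}\|.\tag{7}
$$

### A.1 Proof of Theorem 2

*Upper bound.* Take $h=1/8$ and write $\Delta_k=l(\theta_k)-l^*$. If $\Delta_k\le1$, then

$$
M\|e_k\|\le\omega^2+\omega\sqrt{2\Delta_k}\le\min\{3,\ 3\omega^2+\Delta_k/4\}.
$$

Applying (5) to steps of sizes $1/4$ and $1/8$ gives $\|G_k\|^2\le8\Delta_k$ and $\Delta_{k+1}\le\Delta_k-\|G_k\|^2/16$. By induction these hold for all $k$.

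As long as $\|\theta_k-\theta^*\|\le1$ and $\Delta_k\ge12\omega^2$, inequality (5) also gives

$$
\|\theta_{k+1}-\theta^*\|^2-\|\theta_k-\theta^*\|^2\le-\frac{\Delta_k}4+\frac{M\|e_k\|}8+\frac{\Delta_k}8\le-\frac{\Delta_k}{16}.
$$

Since $\Delta_k$ is nonincreasing, it follows that $\Delta_k\le\max\{12\omega^2,16/k\}$. After $k=\lceil N\rceil$, at most $16N^2\Delta_k=O(N+\omega^2N^2)$ further iterates can have gradient norm above $1/N$.

*Lower bound.* Use the loss $p^2/2$ and start at $\theta_0=1$. If $h\ge2$, then $F(\theta)=\theta$ has $|G_k|\ge1$ for all $k$. Assume $h<2$ from now on. For $F(\theta)=\sqrt{2/N}\,\theta$, we have $G_k=\frac2N(1-2h/N)^k>1/N$ whenever $k\le N/8$.

Next let $r=M/32$, so that $r(s+r)\ge\omega^2/1024$. If $Nr(s+r)<2$, then $\omega^2N^2=O(N)$ and we are done. Otherwise put $c=2/(Nr(s+r))\le1$, and start at the origin with

$$
F(\alpha,z)=s+r\cos^2(2z)\,(2-\sin c\alpha).
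$$

Here $\|\nabla F\|\le7r\le1$ and $\|\nabla^2F\|\le26r\le M$. The point $(0,\pi/4)$ is a global minimizer with risk $s^2/2$, so the problem lies in $\mathscr L$.

The iterates keep $z=0$. On that line, $-\partial_\alpha l=Frc\cos c\alpha$ lies in $(1/N,4/N]$ for $0\le\alpha\le1/c$. Each step in this interval raises $\alpha$ by less than $8/N$. Hence $\mathcal T_\epsilon\ge N/(8c)\ge2^{-14}\omega^2N^2$. $\square$

### A.2 Proof of Lemma 2

Let $t_k=(k+2)/2$ for $k\ge-1$, and define

$$
z_k=\bar\theta_k+t_kd_k,\qquad\hat z_{k+1}=z_k-ht_kG_k,\qquad\Phi_k=\tfrac12t_{k-1}^2\big(l(\bar\theta_k)-l^*\big)+\|z_k-\theta^*\|^2 .
$$

Since $t_{k+1}a_k=t_k-1$, equation (6) gives $z_{k+1}=\hat z_{k+1}+(t_k-1)w_k$. For $k<K$ we also have

$$
\theta_k=(1-t_k^{-1})\bar\theta_k+t_k^{-1}z_k,\qquad\bar\theta_{k+1}=(1-t_k^{-1})\bar\theta_k+t_k^{-1}\hat z_{k+1}.\tag{8}
$$

Let $\mathcal B$ be the closed ball of radius $2$ about $\theta^*$. We prove by induction that $\Phi_k\le2+100\omega k\le4$ for $0\le k\le K$, and that $\hat z_k\in\mathcal B$ for $1\le k\le K$. The case $k=0$ is immediate.

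Assume the claim up to some $k<K$. By (8), the points $z_j,\bar\theta_j,\theta_j$ lie in $\mathcal B$ for $j\le k$. Thus $\|d_j\|\le4/t_j$ for $j\le k$, and $h\|G_j\|\le4/t_j$ for $j<k$. Also $l(\bar\theta_j)-l^*\le32/t_j^2$. Lemma 1 and $\omega t_j\le1$ then give

$$
\|e_j\|\le s+12/t_j,\qquad M\|e_j\|\le13\omega/t_j\qquad(j\le k).
$$

Because $\frac j{j+3}\big(9+\frac{26}{j+2}\big)\le9$, the recursion for $u_j$ yields $M\|u_j\|\le9\omega$. By (7),

$$
(t_k-1)\|w_k\|\le(t_k-1)\cdot\frac{9\omega}4\cdot\frac8{t_{k-1}}\le18\omega .
$$

The upper bound in (5) gives $l(\bar\theta_{k+1})\le l(\theta_k)-\frac h2\|G_k\|^2$. Apply the lower bound in (5) at $\theta_k$, with weight $t_k(t_k-1)$ for $z=\bar\theta_k$ and weight $t_k$ for $z=\theta^*$. Together these give

$$
\begin{aligned}
t_k^2\big(l(\bar\theta_{k+1})-l^*\big)\le{}&t_k(t_k-1)\big(l(\bar\theta_k)-l^*\big)+t_k\langle G_k,z_k-\theta^*\rangle-\tfrac h2t_k^2\|G_k\|^2\\
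&+\tfrac{13\omega}2\big((t_k-1)\|d_k\|^2+\|\theta_k-\theta^*\|^2\big).
\end{aligned}
$$

The last bracket is at most $8$. Multiply by $2h=1/2$ and use $t_k(t_k-1)\le t_{k-1}^2$ to obtain

$$
\tfrac12t_k^2\big(l(\bar\theta_{k+1})-l^*\big)+\|\hat z_{k+1}-\theta^*\|^2\le\Phi_k+26\omega\le4 .
$$

So $\hat z_{k+1}\in\mathcal B$. Since $\omega\le1/200$,

$$
\Phi_{k+1}\le\Phi_k+26\omega+72\omega+324\omega^2\le\Phi_k+100\omega .
$$

This closes the induction, and $\Phi_K\le4$ proves the lemma. $\square$

### A.3 Proof of Lemma 3

Put $\bar e=2\sqrt{l(\theta_0)}$, $\rho=M\bar e$ and $D=l(\theta_0)-l(\bar\theta_K)$. In step $k<K$ we write $n=n_k\ge6$. The hypothesis gives $\rho n^2\le1$. For $0\le k\le K$, define

$$
A_k=\frac1{n(n+1)},\qquad B_k=\frac{n(n+1)(n-4)}2,\qquad Q_k=\frac{n(n+1)(n+2)(n-5)}8 .
$$

Let $c_k=A_{k+1}-A_k$ and $E_k=\sum_{j<k}c_je_j$. Since $a_k=B_{k+1}/B_k$ and $b_k=B_{k+1}c_k$, we have $u_{k-1}=B_kE_k$.

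**Step 1: an energy bound.** Let $\kappa_0=1$, $\kappa_{k+1}=1/(a_kb_k)\ge1$ and $V_k=l(\bar\theta_k)+2\kappa_k\|d_k\|^2$. Assume inductively that $V_j\le V_0$ for all $j\le k$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$
\|e_j\|\le\sqrt{2l(\bar\theta_j)}+\|d_j\|\le\sqrt{5V_j/2}\le\bar e\qquad(j\le k).
$$

Consequently $\|E_k\|\le A_k\bar e$ and $\|u_{k-1}\|\le n\bar e/2$. The two sides of (5) give

$$
l(\bar\theta_{k+1})\le l(\bar\theta_k)+\langle G_k,d_k\rangle+\tfrac\rho2\|d_k\|^2-\tfrac3{16}\|G_k\|^2 .
$$

Let $q=a_k/b_k=(n-1)/(n-4)\in[1,5/2]$. By (6),

$$
2\kappa_{k+1}\|d_{k+1}\|^2=2q\|d_k+w_k\|^2-\langle G_k,d_k+w_k\rangle+\frac{\|G_k\|^2}{8q}.
$$

We have $d_0=0$, and for $k\ge1$,

$$
\frac{\kappa_k}q=\frac{(n+2)^2(n-3)}{n(n-1)(n-4)}\ge1+\frac4n .
$$

Now use $\|d_k+w_k\|^2\le(1+\frac1n)\|d_k\|^2+(n+1)\|w_k\|^2$ and $-\langle G_k,w_k\rangle\le\frac1{32}\|G_k\|^2+8\|w_k\|^2$. This gives

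$$
V_{k+1}-V_k\le-\frac{\|G_k\|^2}{32}-\Big(\frac6n-\frac\rho2\Big)\|d_k\|^2+8n\|w_k\|^2 .
$$

By (7), with $G_{-1}=0$,

$$
8n\|w_k\|^2\le\frac{n^3\rho^2}8\|d_k-hG_{k-1}\|^2\le\frac{\|d_k\|^2}{4n}+\frac{\|G_{k-1}\|^2}{384}.
$$

Summing over the steps up to $k$ yields

$$
V_{k+1}+\sum_{j\le k}\Big(\frac{\|G_j\|^2}{36}+\frac{5\|d_j\|^2}{n_j}\Big)\le V_0 ,
$$

which closes the induction. Set $\sigma_k=\|d_k\|+\|G_k\|$ for $0\le k<K$, and $\sigma_{-1}=\sigma_K=0$. Since $V_K\ge l(\bar\theta_K)$, we conclude that

$$
\sum_{k<K}\frac{\sigma_k^2}{n_k}\le12D.\tag{9}
$$

**Step 2: summation by parts in output space.** The two sides of (4) give, for every $z$,

$$
l(\bar\theta_{k+1})-l(z)\le\langle e_k,F(\bar\theta_{k+1})-F(z)\rangle+\tfrac{h^2}2\|G_k\|^2 .
$$

Use weight $A_k$ for $z=\bar\theta_k$ and weight $c_k$ for $z=\bar\theta_K$, and sum over $k<K$. The left side telescopes. Exchanging the order of summation on the right gives

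$$
-A_0D\le\sum_{k<K}\Big[\langle A_ke_k-E_k,\,F(\bar\theta_{k+1})-F(\bar\theta_k)\rangle+\tfrac{h^2}2A_{k+1}\|G_k\|^2\Big].\tag{10}
$$

Only consecutive points appear here, so $F$ needs to be linearized only over single steps.

Put $S_k=J_{k-1}^\top E_k$ and $\xi_k=(J_k-J_{k-1})^\top E_k$, with $S_0=\xi_0=0$. Then

$$
d_k=-hB_kS_k,\qquad S_{k+1}=S_k+c_kG_k+\xi_k,\qquad\|\xi_k\|\le\rho A_k(\sigma_{k-1}+\sigma_k).
$$

The difference $F(\bar\theta_{k+1})-F(\bar\theta_k)$ is within $M\sigma_k^2/2$ of $J_k(d_k-hG_k)$. Also $\|A_ke_k-E_k\|\le2A_k\bar e$. The inner product in (10) is therefore at most

$$
-h\langle A_kG_k-S_k,\,G_k+B_kS_k\rangle+\|\xi_k\|\sigma_k+\rho A_k\sigma_k^2.\tag{11}
$$

**Step 3: telescoping.** Direct substitution shows that

$$
Q_k-Q_{k+1}=B_k,\quad2Q_{k+1}c_k=A_kB_k-1,\quad Q_{k+1}c_k^2\le\frac{A_k}2,\quad0\le\frac{Q_{k+1}}{B_{k+1}}\le\frac n4,\quad Q_K=0 .
$$

The first two identities give

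$$
\langle A_kG_k-S_k,\,G_k+B_kS_k\rangle=(A_k-Q_{k+1}c_k^2)\|G_k\|^2+Q_{k+1}\|S_{k+1}-\xi_k\|^2-Q_k\|S_k\|^2 .
$$

Furthermore $2hQ_{k+1}\|S_{k+1}\|\le\frac n2\sigma_{k+1}$, including for $k=K-1$. Hence (11) is at most

$$
-\tfrac h2A_k\|G_k\|^2+hQ_k\|S_k\|^2-hQ_{k+1}\|S_{k+1}\|^2+\mathcal E_k,
$$

where

$$
\mathcal E_k=\|\xi_k\|\Big(\sigma_k+\frac n2\sigma_{k+1}\Big)+\rho A_k\sigma_k^2\le\rho A_k(n+3)\max_{|j-k|\le1}\sigma_j^2\le\frac{3\rho}{2(n+1)}\sum_{|j-k|\le1}\sigma_j^2 .
$$

Since $n_j\le n_k+1$ for $|j-k|\le1$, inequality (9) gives $\sum_k\mathcal E_k\le54\rho D$.

Insert these bounds into (10). The terms containing $Q_k$ sum to zero, because $S_0=0$ and $Q_K=0$. Using $A_{k+1}\le\frac75A_k$ and $h=\frac14$, we get

$$
\frac1{16}\sum_{k<K}A_k\|G_k\|^2\le(A_0+54\rho)D\le\frac{55D}{(K+5)^2}.
$$

Finally, $A_{K-1}=1/42$ and $16\cdot42\cdot55\le200^2$. $\square$

### A.4 Proof of Theorem 3

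Increasing $L$ multiplies $N$ by at most $200^2$ and does not increase $\omega$, so it affects only absolute constants. After this change, $K\ge4$ and $50\omega K\le1$.

By Lemma 2, the growth stage ends with $l-l^*\le32/(K+1)^2$. At any point satisfying this bound,

$$
2M\sqrt l\,(K+5)^2\le\Big(2\omega^2+\frac{12\omega}{K+1}\Big)(K+5)^2\le\frac{2(K+5)^2}{2500K^2}+\frac{12(K+5)^2}{50K(K+1)}<1 .
$$

The last inequality holds at $K=4$, and the expression decreases in $K$. Thus Lemma 3 applies to the first decay stage. That lemma shows that the risk does not increase over a stage, so it applies to all later stages as well.

A decay stage with no $\epsilon$-stationary iterate lowers the risk by at least $(K+5)^2/(200N)^2$. There are at most $32\cdot200^2N^2/K^4$ such stages. Therefore

$$
\mathcal T_\epsilon\le2K+32\cdot200^2\,\frac{N^2}{K^3}.
$$

Since $\frac12\min\{\sqrt N,1/(50\omega)\}\le K\le\sqrt N$, the right side is $O(\sqrt N+\omega^3N^2)$. $\square$

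### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.* Multiply the first-order Taylor remainder of $F$ at $\theta^*$ by a smooth cutoff that equals $1$ within distance $r$ of $\theta^*$ and vanishes beyond distance $2r$. The derivative of this product tends uniformly to zero as $r\to0$. For a fixed small $r$, we thus obtain a map $\hat F$ that agrees with $F$ within distance $r$ and satisfies Assumption 1 with constants $L$ and some finite $M$.

For small $R$, we have $\omega=MR/L\le1/(50\sqrt N)$. Theorem 3 then gives $O(\sqrt N)$ iterations for $\hat F$. Along this run, $\|e_k\|\le\beta L\|\theta_k-\theta^*\|$ and $\|u_k\|\le\sum_{j\le k}\|e_j\|$. By induction, these iterates lie within $C(N)R$ of $\theta^*$, where $C(N)$ depends only on $N$. Once $C(N)R<r$, the runs for $F$ and $\hat F$ coincide. $\square$

*Corollary 2.* Increase $L$ so that $\beta L^2=H$, and choose

$$
K+5=\max\Big\{6,\Big\lfloor\min\Big\{\sqrt{H/(2\rho)},\ \sqrt{H\Delta}/\epsilon\Big\}\Big\rfloor\Big\}.
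$$

Lemma 3 applies to every stage. Counting stages as in A.4 gives $\mathcal T_\epsilon\le K+200^2H\Delta/((K+5)\epsilon^2)$, which implies the claim. $\square$

### A.6 Proof of Theorem 4

We use one sample, the loss $\|p\|^2/2$ and $\theta_0=0$. By rescaling, we may choose $L$ and $R$ freely while keeping $N$ and $\omega$ fixed.

**Step 1: hiding a chain.** Call a map $F=(F_0,\dots,F_n)$ of the variables $(\alpha_1,\dots,\alpha_n,z)$ a *chain* if the following holds for every $k\ge0$. At each point with $z=0$ and $\alpha_j=0$ for all $j>k$:

- $F_j=0$ for all $j>k+1$;
- if a vector $v$ vanishes in all coordinates $j>k+1$, then $J^\top v$ vanishes in the coordinate $z$ and in all coordinates $\alpha_j$ with $j>k+1$.

Following Nemirovski and Yudin (1983), we present the method with the generator $\theta\mapsto VF(U^\top\theta)$. The matrices $U$ and $V$ have orthonormal columns $U_1,\dots,U_n,U_z$ and $V_0,\dots,V_n$ in $\mathbb R^{2n+2}$. This transformation preserves Assumptions 1–3 and gradient norms.

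Fix $V_0$. In iteration $k=0,\dots,n-1$, once $\theta_k$ is known, choose

$$
U_{k+1}\perp\theta_0,\dots,\theta_k,U_1,\dots,U_k,\qquad V_{k+1}\perp v_0,\dots,v_{k-1},V_0,\dots,V_k .
$$

Answer both queries as if the remaining columns of $U$ were orthogonal to $\theta_k$, and those of $V$ to $v_k$. By the chain property, the answers involve only columns already chosen. At the end, choose $U_z$ orthogonal to $\theta_0,\dots,\theta_{n-1}$ and to all $U_j$.

The later choices make every answer correct. Thus, for each $k<n$, the point $U^\top\theta_k$ has $z=0$ and $\alpha_j=0$ for all $j>k$.

**Step 2: the term $\sqrt N$.** Let $n=\lfloor\sqrt N/3\rfloor\ge1$. Take the chain

$$
F_0=0,\qquad F_1=\alpha_1-1,\qquad F_j=\alpha_j-\alpha_{j-1}\quad(2\le j\le n).
$$

It is affine, vanishes at $\alpha=\mathbf 1$, and belongs to $\mathscr L$ with $L=2$ and $R=\sqrt n$. If $\alpha_n=0$, then $\sum_jj\,\partial_{\alpha_j}l=\sum_jF_j=-1$. Hence $\|\nabla l\|\ge n^{-3/2}>4\sqrt n/N=\epsilon$, and Step 1 gives $\mathcal T_\epsilon\ge n$.

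**Step 3: the term $\omega^3N^2$.** Let $\Upsilon(t)=120\int_1^t\frac{\tau^2(\tau-1)}{1+\tau^2}\,d\tau$. We use Lemmas 2 and 3 of Carmon et al. (2021), with their parameter $r=1$. They state that $\Upsilon\ge\Upsilon(1)=0$ and $\Upsilon'(0)=0$, and that for $0<\mu\le1$ and $T\ge1$ the function

$$
\bar f(\alpha)=\frac{\sqrt\mu}2(\alpha_1-1)^2+\frac12\sum_{j=1}^T(\alpha_{j+1}-\alpha_j)^2+W(\alpha),\qquad W(\alpha)=\mu\sum_{j=1}^T\Upsilon(\alpha_j),
$$

satisfies $\|\nabla\bar f(\alpha)\|>\mu^{3/4}/4$ whenever $\alpha_T=\alpha_{T+1}=0$.

Differentiation gives $\Upsilon''(t)=120\big[1-\frac{1+2t-t^2}{(1+t^2)^2}\big]$, so $|\Upsilon''|\le300$. Thus $\|\nabla^2W\|\le300\mu$. Since $W\ge0$, it follows that $\|\nabla W\|^2\le600\mu W$.

Set $\mu=\omega^2/300$ and $T=\lfloor\mu^{3/2}N^2/432^2\rfloor$. If $T=0$, then $\omega^3N^2=O(1)$ and Step 2 suffices. Otherwise rescale to $L=6$ and $R=3\sqrt T$, and put $b=MT/2$ and $r=s+b$. Define a chain with $n=T+1$ by

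$$
F_0=\sqrt{r^2+2W(\alpha)}-b\sin^2\frac z{\sqrt T},\qquad F_1=\mu^{1/4}(\alpha_1-1),\qquad F_j=\alpha_j-\alpha_{j-1}\quad(2\le j\le n).
$$

We check that it belongs to $\mathscr L$. Note that $MR\le6$ and $Mr=Ms+M^2R^2/18\ge2\omega^2$. The function $\varphi=\sqrt{r^2+2W}$ satisfies

$$
\|\nabla\varphi\|^2\le300\mu\le1,\qquad\|\nabla^2\varphi\|=\frac{\|\nabla^2W-\nabla\varphi\nabla\varphi^\top\|}{\varphi}\le\frac{600\mu}r\le M .
$$

The term in $z$ has first derivative bounded by $b/\sqrt T=MR/6\le1$, and second derivative bounded by $2b/T=M$. The affine outputs have a Jacobian of norm at most $2$. Therefore $\|J\|^2\le6\le L^2$, and $J$ is $M$-Lipschitz.

Moreover $F_0\ge r-b=s$, so $l\ge s^2/2$. Equality holds at $(\mathbf 1,\pi\sqrt T/2)$, whose norm is at most $R$. This verifies Assumption 3.

On the hyperplane $z=0$ we have $l=\bar f+r^2/2$. By Step 1, every iterate with $k<T$ has $z=\alpha_T=\alpha_{T+1}=0$. For these iterates,

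$$
\|G_k\|>\frac{\mu^{3/4}}4\ge\frac{108\sqrt T}N=\epsilon .
$$

Hence $\mathcal T_\epsilon\ge T=\Omega(\omega^3N^2)$. Taking the harder of the instances in Steps 2 and 3 proves the theorem. $\square$
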